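# A SHARP THRESHOLD FOR FIXED SCORE SCALING IN DDIM UNDER ISOTROPIC MIXTURES AT MODERATE NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fixed score scaling multiplies the score of a diffusion model by one constant $\lambda$. For a nontrivial finite Gaussian mixture model (GMM), exact-score DDIM on fine grids of mesh $h$ is known to stay a fixed distance from the posterior mean when $|\lambda|\le L(h)$, for some unspecified $L(h)\to\infty$. We study how far this range extends. For every such GMM, we prove the bound for $|\lambda|\le C/h$ with an explicit $C>0$.

For centered isotropic mixtures in any dimension, at noise levels up to the largest component standard deviation, we find the exact threshold $C_*$. The bound holds for $C<C_*$. For $C>C_*$, the error tends to zero along suitable monotone grids with $h\to0$. The order $1/h$ is also optimal for these mixtures at every noise level, and for scalar mixtures whose noisy density has exactly one critical point, provided it is nondegenerate.

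Finally, we exclude exact recovery on a fixed grid for every non-Gaussian source of finite variance. This holds in any dimension when the first scaled step is positive and shorter than the Tweedie step. In dimension one, it holds for all multipliers on grids with at least two steps.

## 1 INTRODUCTION

A diffusion decoder can trade perceptual quality against distortion (Blau & Michaeli, 2018) by rescaling its score. For a Gaussian source, the multiplier two turns the probability-flow endpoint into the posterior mean (Wang et al., 2026).

Anonymous (2026) proves that no multiplier does so for a nontrivial finite GMM. That paper gives two results for deterministic denoising diffusion implicit models (DDIM). The first bounds the error below on all fine grids, over a multiplier interval that expands at an unspecified rate. The second covers all multipliers on a fixed grid, for symmetric scalar mixtures of two components.

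These results leave open whether one lower bound covers all multipliers and all fine grids. We show that in general none does, and we locate the point of failure. Our contributions are:

- We extend the fine-grid bound to multipliers of order $1/h$ for every nontrivial finite GMM (Theorem 2).
- We construct grids showing that this order is optimal for isotropic mixtures and for scalar mixtures satisfying a unimodality condition (Theorem 4). For isotropic mixtures at moderate noise, the constants match (Theorem 1).
- We extend the fixed-grid obstruction to arbitrary non-Gaussian sources of finite variance, with a restriction on the first step when $d>1$ (Theorem 3).

## 2 RELATED WORK

### 2.1 Score-scaled DDIM

Let $X_0\in\mathbb R^d$ be square-integrable, and let $Y_r=X_0+r\varepsilon$ with independent $\varepsilon\sim\mathcal N(0,I_d)$. Write $p_r$ for the density of $Y_r$ and $\widehat\varepsilon_r=-r\nabla\log p_r$ for the exact noise predictor. At the observation level $R>0$, Tweedie's identity (Efron, 2011) reads
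$$m(y):=\mathbb E[X_0\mid Y_R=y]=y-R\,\widehat\varepsilon_R(y).$$

A grid $\mathcal G$ is a sequence $0=r_0<\dots<r_N=R$, with spacings $h_i=r_i-r_{i-1}$ and mesh $h=\max_i h_i$. DDIM (Song et al., 2021) with multiplier $\lambda$ computes
$$y_N=y,\qquad y_{i-1}=y_i-\lambda h_i\,\widehat\varepsilon_{r_i}(y_i),\qquad T_{\lambda,\mathcal G}(y)=y_0. \tag{1}$$
Its mean-squared error exceeds the minimum by
$$G(\lambda,\mathcal G)=\mathbb E\|T_{\lambda,\mathcal G}(Y_R)-m(Y_R)\|^2 .$$

### 2.2 Lower bounds for Gaussian mixtures

A GMM is a finite mixture $\sum_k\pi_k\mathcal N(\mu_k,\Sigma_k)$ of distinct components, with $\pi_k>0$ and $\Sigma_k\succ0$. It is *nontrivial* if it has at least two components. It is *isotropic* if $\mu_k=0$ and $\Sigma_k=\sigma_k^2I_d$ for all $k$.

For each nontrivial GMM and each $R$, Anonymous (2026, Theorem 5 and Corollary 6) obtains $c,h_*>0$ and a nonincreasing function $L$, with $L(h)\to\infty$ as $h\downarrow0$, such that
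$$G(\lambda,\mathcal G)\ge c\qquad\text{whenever }h\le h_*\text{ and }|\lambda|\le L(h). \tag{2}$$
We use (2) only for bounded multipliers. Theorem 7 of that paper treats fixed grids by comparing poles of hyperbolic tangents. Our fixed-grid proof builds on its idea of continuing the sampler to complex arguments.

### 2.3 Long steps and approximation by compositions

Each update in (1) is a gradient step on $-\log p_{r_i}$. The use of individually unstable steps within a stable product goes back at least to Young (1953).

Li et al. (2023) approximate increasing scalar functions by composing flows. Cai (2023) reaches general scalar functions by following a monotone map with a sawtooth. We use both ideas in Step 4 of Lemma 7. Those constructions have adjustable affine layers, whereas (1) offers only positive step lengths with a prescribed sum.

## 3 POSTERIOR-MEAN ERROR OF SCORE-SCALED DDIM

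### 3.1 The exact threshold

Call $C\ge0$ *safe* if there are $c,h_*>0$ such that $G(\lambda,\mathcal G)\ge c$ whenever $h\le h_*$ and $|\lambda|\le C/h$. Let $C_{\rm crit}$ be the supremum of the safe constants.

Let $\sigma^2$ and $\sigma_{\min}^2$ be the largest and smallest eigenvalues among the $\Sigma_k$. Define
$$a(r)=\frac r{\sigma^2+r^2},\qquad \phi(x)=\sup_{0<u\le x}\frac{\log|1-u|}{u},\qquad \Lambda_C(s)=\int_0^s a(r)\,\phi(Ca(r))\,dr .$$

The function $\phi$ is explicit. Let $x_1\approx1.278$ solve $\log(x-1)=-x$, and let $x_2\approx4.591$ maximize $\log(x-1)/x$. Then $\phi$ equals $-1$ up to $x_1$, equals $\log(x-1)/x$ on $[x_1,x_2]$, and is constant afterwards. It is continuous and nondecreasing, and it changes sign at $2$. Set
$$C_*=\sup\{C>0:\ \Lambda_C(s)<0\text{ for all }s\in(0,R]\}. \tag{3}$$
Since $a\le1/(2\sigma)$ and $\phi(x_2)>0$, we have $4\sigma\le C_*<\infty$.

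**Theorem 1 (Exact multiplier range).** *For every nontrivial isotropic GMM in any dimension and every $0<R\le\sigma$,*
$$C_{\rm crit}=C_*.$$

The threshold does not depend on the dimension, the weights, or the narrower components. Far from the origin, a step multiplies the state by approximately $1-u$, where $u=\lambda h_ia(r_i)$. Thus $\lambda\Lambda_C(s)$ is, to leading order, the largest logarithmic growth available below level $s$. When $C<C_*$, no grid can offset the contraction forced near $r=0$. The proof is in Section B.6.

### 3.2 A lower bound for all Gaussian mixtures

**Theorem 2 (Multipliers of order $1/h$).** *For every nontrivial GMM and every $R>0$, $C_{\rm crit}\ge4\sigma_{\min}$. If the GMM is scalar or isotropic, then $C_{\rm crit}\ge C_*$.*

In this range, large positive multipliers drive the endpoint into a bounded set, and large negative ones drive distant points to infinity. Neither behavior matches $m$. The proof is in Section B.1.

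### 3.3 Fixed grids and general sources

**Theorem 3 (No exact recovery).** *Let $X_0$ be square-integrable and non-Gaussian, where degenerate Gaussians count as Gaussian. Then $G(\lambda,\mathcal G)>0$ in each of the following cases:*

1. *$d$ is arbitrary and $0<\lambda h_N<R$;*
2. *$d=1$, $N\ge2$, and $\lambda\in\mathbb R$.*

*For every nontrivial scalar GMM and every grid with $N\ge2$, also $\inf_{\lambda\in\mathbb R}G(\lambda,\mathcal G)>0$.*

The noisy density of a non-Gaussian source has a complex zero. In the first case, this forces the first update to send some nonreal point to a real point, which exact recovery forbids. The proof is in Section B.7.

## 4 APPROXIMATION BY GRID SELECTION

For a scalar GMM, we assume that $p_R$ has exactly one critical point $\zeta$ and that it is nondegenerate. Then
$$\kappa:=\inf_{y\ne\zeta}\frac{\widehat\varepsilon_R(y)}{y-\zeta}\in(0,a(R)]. \tag{4}$$
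For an isotropic GMM, (4) holds on every line through $\zeta=0$, with $\kappa=a(R)$.

The sampler preserves the symmetries of the source. Accordingly, a *target* is a map $g$ with $\mathbb E\|g(Y_R)\|^2<\infty$, subject to two restrictions. For a symmetric scalar source, $g(2\zeta-y)=2\zeta-g(y)$. For an isotropic source, $g(y)=\tilde g(\|y\|)\,y/\|y\|$ for a real function $\tilde g$. The posterior mean is always a target.

**Theorem 4 (Approximation with one multiplier).** *Consider a nontrivial GMM that is isotropic, or is scalar and satisfies (4). Let $C>\max\{C_*,2/\kappa\}$. For every target $g$, there are grids $\mathcal G_\lambda$ of mesh at most $C/\lambda$ such that*
$$\mathbb E\|T_{\lambda,\mathcal G_\lambda}(Y_R)-g(Y_R)\|^2\longrightarrow0\qquad(\lambda\to+\infty).$$

At a fixed accuracy, the grid begins with $O(\log\lambda)$ steps, during which the noise level barely changes. These steps divide most of the observations into finitely many very small clusters. They then place each cluster at a point that the rest of the grid sends to its target value. The proof is in Sections B.2–B.5.

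**Corollary 5 (Limit on expanding intervals).** *For the sources in Theorem 4, every nonincreasing $L$ satisfying (2) obeys*
$$\limsup_{h\downarrow0}hL(h)\le\max\{C_*,2/\kappa\}.$$
*Every nontrivial scalar GMM is such a source for all sufficiently large $R$.*

**Corollary 6 (Perception–distortion curve).** *For the scalar sources in Theorem 4, every point on the optimal MSE–Wasserstein-2 tradeoff is a limit of points attained by fixed score scaling on grids with $h\to0$.*

## 5 CONCLUSION

The DDIM lower bound for nontrivial GMMs extends to multipliers of order $1/h$, and in general no further. For isotropic mixtures with $R\le\sigma$, it holds below the constant (3) and fails above it.

## 6 FUTURE WORK AND LIMITATIONS

The grids in Theorem 4 depend on the source and use exact scores and finely tuned spacings. They show what lower bounds are possible, and are not proposed as practical samplers. We give no convergence rate.

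The value of $C_{\rm crit}$ remains open when $2/\kappa>C_*$, as does the case $C=C_*$. We prove no upper bound for multimodal $p_R$, general anisotropic mixtures, or uniform grids.

## A NOTATION

For a nontrivial scalar or isotropic GMM, put $v_k=\sigma_k^2+r^2$. The predictor has the scalar form
$$\widehat\varepsilon_r(y)=r\sum_kw_k\frac{y-\mu_k}{v_k},\qquad w_k\propto\pi_kv_k^{-d/2}e^{-(y-\mu_k)^2/(2v_k)},\qquad\sum_kw_k=1.$$
In the isotropic case, $y$ is the signed coordinate on a line through the origin, and we give it the symmetrized law of $\|Y_R\|$. Radial maps then become odd scalar maps, with the same $L^2$ distances.

Write $\widehat\varepsilon_r=a(r)f_r$, $f_r(y)=y+b_r(y)$, and $f=f_R$. We use two properties.

**(P1)** The function $f_r(y)$ is analytic in $(r,y)$. The quantities $|b_r|,|b_r'|,|b_r''|$ are bounded by a constant $B$ for $0<r\le R$. Also, $b_R'\to0$ exponentially at $\pm\infty$.

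Indeed, the weights of components with $\sigma_k<\sigma$ have Gaussian decay, as do their derivatives. Among the remaining components, the relative weights are a softmax of affine functions with distinct slopes.

**(P2)** As $y\to+\infty$,
$$f(y)=y-\mu+e(y),\qquad e(y)=(A_0+o(1))\,y^{j_0}e^{-\alpha y^2-\beta y},$$
where $A_0\ne0$, $j_0\in\{0,1\}$, and either $\alpha>0$ or $\alpha=0<\beta$.

To see this, order the components by decreasing variance and then by decreasing mean. The first gives $y-\mu$. Each other component adds its weight times a nonzero affine function, and the second dominates these terms.

In particular, $f$ is not affine.

## B PROOFS

### B.1 The lower bound

*Proof of Theorem 2.* Let $C$ be below the claimed bound. Suppose that $h\to0$, $|\lambda|h\le C$, and $G\to0$ along a sequence. By (2), $|\lambda|\to\infty$. Pass to a subsequence on which $\lambda$ has constant sign and $T:=T_{\lambda,\mathcal G}\to m$ almost everywhere.

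With posterior component weights $w_k$,
$$\widehat\varepsilon_r(y)=r\sum_kw_k(\Sigma_k+r^2I)^{-1}(y-\mu_k).$$
Hence, for some $c>0$ and all large $\|y\|$, uniformly in $r\le R$,
$$\langle y,\widehat\varepsilon_r(y)\rangle\ge cr\|y\|^2,\qquad\langle y,m(y)\rangle\ge c\|y\|^2 .$$
Put $\tau_i=|\lambda|h_ir_i$, so that $\sum_i\tau_i\ge|\lambda|R^2/2$.

If $\lambda\to-\infty$, large starting points satisfy $\|y_{i-1}\|\ge(1+c\tau_i)\|y_i\|$. Then $\|T(y)\|\to\infty$, a contradiction.

Now let $\lambda\to+\infty$. Since $\|m(y)\|\to\infty$ at infinity, it suffices to bound $\limsup\|T(y)\|$ by a constant independent of $y$.

*General mixtures.* The eigenvalues of $\tau_i(\Sigma_k+r_i^2I)^{-1}$ lie between $\tau_i/(\sigma^2+R^2)$ and $C/(2\sigma_{\min})<2$. Thus
$$\|y_{i-1}\|\le(1-c'\tau_i)\|y_i\|+B'\tau_i$$
for constants $c',B'>0$ with $c'\tau_i\le1$. It follows that $\|T(y)\|\le e^{-c'\lambda R^2/2}\|y\|+B'/c'$.

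*Scalar and isotropic mixtures.* Put $u_i=\lambda h_ia(r_i)$ and $\Pi_i=\prod_{j\le i}(1-u_j)$. Unrolling $y_{i-1}=(1-u_i)y_i-u_ib_{r_i}(y_i)$ gives
$$|T(y)-\Pi_Ny|\le B\sum_{i=1}^N|\Pi_{i-1}|u_i. \tag{5}$$
If $u_1,\dots,u_j\le1$, the first $j$ terms of the sum telescope to $1-\Pi_j\le1$. This covers all steps with $r_i\le s_0$, for a small fixed $s_0>0$.

Since $u_i\le Ca(r_i)$, we have $\log|1-u_i|\le u_i\phi(Ca(r_i))$. Convergence of Riemann sums gives, uniformly in $i$,
$$\log|\Pi_i|\le\lambda\bigl(\Lambda_C(r_i)+o(1)\bigr).$$
For $C<C_*$, the maximum of $\Lambda_C$ on $[s_0/2,R]$ is negative. Since $\sum_iu_i=O(\lambda)$, the sum of the remaining terms in (5) tends to zero, and so does $\Pi_N$. Hence $\limsup|T(y)|\le B$. ∎

### B.2 Interpolation at a frozen noise level

Through Section B.5, assume the hypotheses of Theorem 4 and translate so that $\zeta=0$. Write $f(y)=yq(y)$. The function $q$ is analytic and nonconstant, with $\inf q=\kappa/a(R)\in(0,1]$. If $f$ is odd, then the source is symmetric and every $f_r$ is odd.

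Put $U=Ca(R)$, and fix $v<U$ with $v\inf q>2$. Define
$$\Phi_u(y)=y-uf(y),\qquad E=\Phi_v,\qquad\gamma=E'(0)<-1 .$$
A *word* is a finite composition of maps $\Phi_u$ with $0<u<U$. Powers of maps denote iterates.

A finite family of disjoint compact intervals or points is *admissible* if none contains $0$. When $f$ is odd, we also require their images under $y\mapsto|y|$ to be disjoint.

**Lemma 7 (Interpolation).** *For admissible $I_1,\dots,I_n$, real numbers $t_1,\dots,t_n$, and $\epsilon>0$, some word $W$ satisfies $|W-t_i|<\epsilon$ on every $I_i$.*

*Proof.* Let $I=\bigcup_iI_i$. If $f$ is odd, reflection lets us assume $I\subset(0,\infty)$.

We first linearize $E$ at zero and at infinity. Koenigs' theorem says that an analytic germ with multiplier $|\gamma|>1$ is analytically conjugate to $x\mapsto\gamma x$ (Milnor, 2006, Section 8). It gives a real analytic $H$ with $H(0)=0$, $H'(0)=1$, and
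$$E^l(H(x))=H(\gamma^lx). \tag{6}$$
This identity extends $H$ to $\mathbb R$. The extension is onto, because $E(y)/y\le1-v\inf q<-1$.

For large $y_0$, the maps $E^l/(1-v)^l$ converge in $C^1$ on $[y_0,\infty)$ to a function $H_\infty$ with $H_\infty>0$ and $H_\infty'>0$. Indeed, successive maps differ by $O((v-1)^{-l})$. Their derivatives are
$$\prod_{j<l}\Bigl(1+\frac v{v-1}\,b_R'(E^jy)\Bigr),$$
and these products converge uniformly to a positive limit by (P1).

Call $g\in C(I)$ a *shape* if there are words $W_\nu$ such that, uniformly on $I$,
$$W_\nu=z_\nu+\delta_\nu(g+o(1)),\qquad z_\nu\to z\ne0,\qquad0\ne\delta_\nu\to0. \tag{7}$$
We pass to subsequences freely.

**Step 1: the base point $z\ne0$ and the sign of $\delta_\nu$ can be prescribed.** One step can send $y\ne0$ to any $y'$ with $y'/y\in(1-v\inf q,1)$. Any two nonzero points are therefore joined by a chain of such steps through nonzero points, with at least one intermediate point.

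The derivative of the step from $y$ to $y'$ is
$$\frac{f(y)-(y-y')f'(y)}{f(y)}.$$
The numerator is analytic and is nonzero when $y=y'\neq0$. A small perturbation of the intermediate points therefore makes every derivative nonzero. Composing (7) with this word changes $z$ as desired.

For the sign, route the chain through a large $y$ with $q'(y)\ne0$. At $u_0=1/f'(y)\in(0,U)$, we have $\Phi_{u_0}(y)=y^2q'(y)/f'(y)\ne0$. Continue the chain from this point. As $u$ crosses $u_0$, the derivative $\Phi_u'(y)$ changes sign. The rest of the chain, with its first point adjusted, keeps the sign of its derivative. Both signs are thus available.

With a common base point, a diagonal argument shows that uniform limits of shapes are shapes. Affine images of shapes are also shapes, by changing $z_\nu$ and $\delta_\nu$.

**Step 2: if $g$ is a shape, so is $\tilde g=g+\eta e^{-sg}$, for $s>0$ and $\eta\ne0$.** Take $z>y_0$ and $\delta_\nu>0$. A large even power of $E$ turns (7) into
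$$M_\nu\bigl(1+\delta'_\nu(g+o(1))\bigr),\qquad M_\nu\to\infty,\qquad\delta'_\nu=\delta_\nu H_\infty'(z)/H_\infty(z). \tag{8}$$

Let $\omega(M)=2\alpha M^2+\beta M$. Choose the first even power for which $\delta'_\nu\omega(M_\nu)\ge2s$. Along a subsequence, this product has a finite limit. One further step with fixed $u\in(0,1)$ preserves (8) and multiplies $M_\nu$ by $1-u+o(1)$. We can therefore arrange $\delta'_\nu\omega(M_\nu)\to s$.

Drop the index $\nu$. By (P2), $e(M(1+\delta'x))/e(M)\to e^{-sx}$ locally uniformly. Choose $u$ by
$$-u\,e(M)=\eta(1-u)M\delta' .$$
Here $e(M)$ is exponentially small and $1/\delta'=O(M^2)$, so $0\ne(1-u)M\to0$. Since $\Phi_u(y)=\mu+(1-u)(y-\mu)-ue(y)$, this step turns (8) into
$$z'+(1-u)M\delta'(\tilde g+o(1)),\qquad z'=\mu+(1-u)(M-\mu)\to\mu .$$
If $\mu\ne0$, this has the form (7).

If $\mu=0$, it equals $z'(1+\delta'(\tilde g+o(1)))$ with $0\ne z'\to0$. Choose $l$ so that $\gamma^lz'$ converges along a subsequence to a small $x_*\ne0$. By (6), applying $E^l$ gives (7), with base point $H(x_*)$ and scale $x_*H'(x_*)\delta'$.

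**Step 3: an injective shape exists.** Write $f(y)=q(0)y+cy^j+O(y^{j+1})$, with $c\ne0$ and $j\ge2$. For small $\eta>0$, the polynomial $P(x)=-(1+\eta)x+x^j$ and the point $x_0=1/4$ satisfy
$$P'(0)<-1,\qquad P'<0\text{ on }[P(x_0),x_0],\qquad P^2(x_0)<x_0. \tag{9}$$
The last two inequalities hold at $\eta=0$ and persist by continuity.

Some word also satisfies (9). Take $l\to\infty$ with $-\gamma^lc>0$, and define $u$ and $\delta>0$ by
$$\gamma^l(1-uq(0))=-(1+\eta),\qquad-\gamma^luc\,\delta^{j-1}=1.$$
Then $u\to1/q(0)$ and $\delta\to0$. By (6), $\delta^{-1}E^l(\Phi_u(\delta x))$ converges to the polynomial in $C^1$ on compact sets. From now on, $P$ denotes such a word, and $x_0=\delta/4$.

The map $Q=P^2$ has positive derivative on $[0,x_0]$, and $Q'(0)>1$. Let $z_+<x_0$ be its least positive fixed point, and put $z_-=P(z_+)<0$.

For small $u$, $\Phi_u$ is an increasing diffeomorphism whose iterates tend to zero. Some iterate $W_0$ maps $I$ into $(z_-,z_+)\setminus\{0\}$. Let $I_\pm$ be the positive and negative parts of $I$. Choose a nondegenerate compact interval $J\subset(0,z_+)$ with $W_0(I_+)\subset J$ and $W_0(I_-)\subset P(J)$.

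We use the classical bounded-distortion argument (de Melo & van Strien, 1993). The interval $J$ lies in some $[x,Q^lx]\subset(0,z_+)$, so $\sum_\nu|Q^\nu(J)|\le lz_+$. Since $\log Q'$ is Lipschitz, the oscillation of $\log(Q^\nu)'$ on $J$ is bounded uniformly in $\nu$. After translation and division by $\delta_\nu=|Q^\nu(J)|$, a subsequence of $Q^\nu|_J$ converges to a bi-Lipschitz map. Since $P$ commutes with $Q$,
$$Q^\nu\circ W_0=z_{\nu,\pm}+\delta_\nu(g_\pm+o(1))\quad\text{on }I_\pm,\qquad z_{\nu,\pm}\to z_\pm, \tag{10}$$
with each $g_\pm$ injective. This completes the step when $f$ is odd.

Otherwise, we merge the two clusters. For a composition $V$ of $l\ge3$ steps, put $w_\pm=V(z_\pm)$ and consider
$$V'(z_\pm),\qquad q(w_+)-q(w_-),\qquad N_\pm=f(w_+)-f(w_-)-f'(w_\pm)(w_+-w_-).$$
These are analytic functions of the step parameters on all of $\mathbb R^l$. None vanishes identically, as the following choices show, with unused parameters set to zero.

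- If all parameters are zero, then $V'=1$.
- Suppose $q(\Phi_uz_+)=q(\Phi_uz_-)$ for every $u$. Taking $u=0$ gives $q(z_+)=q(z_-)$, and hence $q(tz_+)=q(tz_-)$ for every $t$. If $|z_+|\ne|z_-|$, iteration toward zero makes $q$ constant. If $|z_+|=|z_-|$, then $f$ is odd. Both are excluded.
- Use one step to reach nonzero points with different values of $q$. A second step sends $w_+$ to zero and leaves $w_-$ nonzero. A third moves $w_-$ anywhere. Then $N_+=w_-(q(0)-q(w_-))$ is not always zero. The same argument applies to $N_-$.

Take $l$ large and parameters near $(v,\dots,v)$ at which all these functions are nonzero. The points $w_\pm$ are large and have opposite signs, so
$$u=\frac{w_+-w_-}{f(w_+)-f(w_-)}$$
is close to one. The step $\Phi_u$ sends $w_+$ and $w_-$ to the same point. That point is nonzero because $q(w_+)\ne q(w_-)$. Both derivatives are nonzero because $N_\pm\ne0$.

Apply $\Phi_{u_\nu}\circ V$ to (10). Since $f(w_+)\ne f(w_-)$, we can choose $u_\nu\to u$ so that the images of $z_{\nu,\pm}$ differ by any prescribed multiple of $\delta_\nu$. A large multiple makes the two limiting ranges disjoint. The resulting shape is injective.

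**Step 4: every function constant on each $I_i$ is a shape.** By Stone–Weierstrass, the functions $e^{-sx}$ with $s>0$ span a dense subspace of the continuous functions on any compact interval. Compositions of the maps in Step 2 give splitting schemes for the flows of these exponential sums. By convergence of Euler's method and Grönwall's inequality, shapes are therefore preserved by the flow of any smooth compactly supported vector field.

Apply such flows to an injective shape $g$, and take limits. This collapses the intervals $g(I_i)$ to points and moves those points to any positions in the same order.

Shapes are also preserved by squaring, because
$$\frac2s\Bigl(x+\frac{e^{-sx}-1}s\Bigr)\to x^2\qquad(s\downarrow0).$$
The $l$-th iterate of $2x^2-1$ maps each of $2^l$ consecutive intervals onto $[-1,1]$. Place the points in separate such intervals and rescale the output. This gives arbitrary prescribed values.

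**Step 5: return to unit scale.** Choose $\xi_i$ with $H(\xi_i)=t_i$, and let $g$ be the shape equal to $\xi_i$ on $I_i$. In (7), take $q'(z)\ne0$. The step $u=1/q(z_\nu)$ sends $z_\nu$ to zero, with derivative tending to $-zq'(z)/q(z)\ne0$. We obtain words $\delta_\nu(g+o(1))$, with a new sequence $\delta_\nu$.

Choose $l_\nu$ with $\gamma^{l_\nu}\delta_\nu\to\theta\in[2,2\gamma^2]$. Apply the step with $1-uq(0)=1/\theta$, followed by $E^{l_\nu}$. By (6), the resulting words converge uniformly to $H\circ g$. ∎

### B.3 Exact control of finitely many points

In DDIM, the noise level changes at each step. At level $r$, define the *true step* with parameter $u\in(0,U)$ by
$$y\mapsto y-\frac{u\,\widehat\varepsilon_r(y)}{a(R)},\qquad r\mapsto r-\frac u{\lambda a(R)}. \tag{11}$$
This is an update of (1) with spacing less than $C/\lambda$. A fixed word, executed by true steps, depends smoothly on $(r,1/\lambda)$. At $(R,0)$ it equals the frozen word. By (P1), its first two derivatives in $y$ are uniformly bounded.

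Call $x\in\mathbb R^n$ *regular* if its coordinates are admissible and, for every $i$, we have $f'(x_i)>1/U$ and the images of the coordinates under $\Phi_{1/f'(x_i)}$ are admissible.

Regular points form an open set. It is nonempty: for large coordinates, the conditions exclude only the zeros of finitely many nonzero analytic functions. Here we use that $\Phi_{1/f'(x_i)}(x_i)=x_i^2q'(x_i)/f'(x_i)$ and that each $\Phi_u$ is nonconstant.

**Lemma 8 (Control block).** *For each $n$, there are a nonempty open box $Z=\prod_iZ_i$, a regular point $x^*$, and admissible intervals $J_i$ containing $x_i^*$ in their interiors, with the following property. For $r$ near $R$ and large $\lambda$, any $z\in Z$ can be sent coordinatewise to any $x\in\prod_iJ_i$ by $n+1$ true steps. The sum of their parameters is a fixed constant.*

*Proof.* Construct $W_j=\Phi_{u_j}\circ W_{j-1}$ inductively, with $W_0=\mathrm{id}$ and every $u_j\ne1$. Each $W_j$ is then onto. Choose $y_j$ such that $w=W_{j-1}(y_j)$ is large, $W_{j-1}'(y_j)\ne0$, and $f'(w)\ne1$. Set $u_j=1/f'(w)$.

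For $W=W_{n+1}$,
$$\partial_{u_j}W=-W'\,\frac{f\circ W_{j-1}}{W_j'}.$$
The $j$-th quotient is unbounded near $y_j$, while all earlier quotients are bounded there. These $n+1$ derivatives are therefore linearly independent. Restricting to variations that preserve $\sum_ju_j$ leaves $n$ independent analytic functions. Their evaluation determinant is nonzero on a dense subset of $\mathbb R^n$.

Choose $z^*$ in this subset such that $x^*=(W(z_i^*))_i$ is regular. Now apply the implicit function theorem, with $(z,x,r,1/\lambda)$ as parameters. ∎

### B.4 The final segment of the grid

**Lemma 9 (Balanced segment).** *There is a constant $D$ with the following property. If $\lambda\to\infty$ and $\rho=\rho_\lambda\to R$ with $\rho\le R$, then for large $\lambda$ there is a grid on $[0,\rho]$, of mesh at most $C/\lambda$, whose endpoint map $F$ satisfies*
$$\sup_y|F(y)-\Pi y|\le D,\qquad1\le|\Pi|\le D,\qquad\operatorname{Lip}F\le e^{D\lambda}$$
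*for some number $\Pi$.*

*Proof.* We first show that $\Lambda_C(R)>0$. Choose $C'$ strictly between $\max\{C_*,2/a(R)\}$ and $C$. Since $a$ is unimodal, $C'a-2$ changes sign exactly once on $(0,R]$, from negative to positive. Since $C'>C_*$, it follows that $\Lambda_{C'}(R)\ge0$. Raising $C'$ to $C$ increases the integrand, strictly near the sign change.

The set $\{r\le R:Ca(r)\ge x_1\}$ is an interval $[r_*,R]$. Starting from $\rho$, and while $r\ge r_*$, define *long steps* by
$$u=\min\{Ca(r),x_2\},\qquad\Delta r=\frac u{\lambda a(r)}.$$
Here $u$ is normalized as in (5). Each long step satisfies $\log|1-u|=\lambda\,\Delta r\,a(r)\phi(Ca(r))$, and there are $O(\lambda)$ of them.

Stop after $l$ long steps, at level $s$. Cover $[0,s]$ by *short steps*, fine enough that each has $u<1$ and $\sum\log(1-u)$ is within $1$ of $-\lambda\int_0^sa$. Let $\Pi$ be the product of all the factors $1-u$.

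For $l=0$, $\log|\Pi|$ is negative. For the largest $l$, it equals $\lambda(\Lambda_C(R)+o(1))>0$. It changes by $O(1)$ when $l$ increases by one. The first $l$ with $|\Pi|\ge1$ therefore has $|\Pi|=O(1)$.

It remains to bound the sum in (5). The short steps contribute at most one. Their product is at most $e^{-c\lambda}$, since $s\ge r_*/2$. The long factors are bounded, so there are at least $c'\lambda$ long steps. After reducing $c'$, the highest $\lfloor c'\lambda\rfloor$ of them have $u\ge2+\eta$ for a fixed $\eta>0$. Along these steps, $|\Pi_i|$ decays geometrically from $|\Pi|$ as $i$ decreases. They contribute $O(1)$.

Over all long steps, $|\Pi_i|$ first decreases and then increases with $i$, where the first phase may be empty. On the remaining long steps it is thus bounded by its values at the two ends, both of which are exponentially small. These steps contribute $o(1)$.

Finally, $\operatorname{Lip}F\le\exp\bigl((1+B)\sum_iu_i\bigr)=e^{O(\lambda)}$. ∎

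### B.5 Assembly of the grid

*Proof of Theorem 4.* By density and a diagonal argument, it suffices to approximate a step function $g$ with $|g|\le A$, taken odd if $f$ is odd.

**Bounding all outputs.** The range of $\Phi_1=-b_R$ contains two admissible points. By Lemma 7, there are a word $V^\circ$ and points $\xi_\pm$ such that
$$\pm V^\circ(\Phi_1(\xi_\pm))>A+D .$$
We execute $\Phi_1$ by the true step with parameter $a(R)/a(r)$. Its output is $-b_r(y)$, which is bounded by $B$.

The grid will end with this step, then $V^\circ$, then the segment of Lemma 9. Every endpoint is therefore bounded by a constant $D_A$, whatever the earlier steps are.

Fix $\epsilon>0$. Choose admissible intervals $I_1,\dots,I_n$ on which $g$ has constant values $t_i$. We require that their union, together with its reflection if $f$ is odd, has probability at least $1-\epsilon$. Mark one point in each $I_i$. Take $Z$, $x^*$, and $J_i$ from Lemma 8.

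**Shrinking the intervals.** For each $i$, define a cycle in three parts:

1. A control block sends the marked points from $Z$ to $x^*$.
2. A true step with parameter $a(R)/\widehat\varepsilon_r'(x_i^*)$ has derivative zero at $x_i^*$.
3. A fixed word returns the marked points to $Z$.

The last word exists by Lemma 7 and the regularity of $x^*$. Since $Z$ is open, the cycle works for all $r$ near $R$ and all large $\lambda$.

There is a constant $K\ge1$ such that every cycle is $K$-Lipschitz and, by Taylor's theorem, cycle $i$ changes the diameter $\delta$ of the $i$-th image to at most $K\delta^2$. A round of all $n$ cycles thus changes the largest diameter $\delta$ to at most $K^{2n}\delta^2$.

Begin the grid with a fixed word that maps each $I_i$ into $Z_i$, with diameter less than $K^{-2n}/2$. Lemma 7 supplies this word, and its true steps have the same property for large $\lambda$. Then perform $\lceil2\log_2\lambda\rceil$ rounds. All diameters are now at most $2^{-\lambda^2}$. The noise level has fallen by only $O(\lambda^{-1}\log\lambda)$, so every cycle was valid.

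**Placing the intervals.** By Lemma 7, a fixed word $V$ sends two chosen points of each $J_i$ as close as we wish to $\xi_+$ and $\xi_-$. Complete the grid with one control block, then $V$, then the ending described above.

The parameter sum of the control block is fixed. All later noise levels are therefore determined before its parameters are chosen, and so is the map $\Gamma$ formed by the later steps.

For large $\lambda$, Lemma 9 and the intermediate value theorem give $\Gamma(J_i)\supset[-A,A]$. Choose $x_i\in J_i$ with $\Gamma(x_i)=t_i$, and let the control block send the $i$-th marked point to $x_i$. Since $\operatorname{Lip}\Gamma=e^{O(\lambda)}$,
$$\sup_{I_i}|T_{\lambda,\mathcal G_\lambda}-t_i|\le e^{O(\lambda)}2^{-\lambda^2}\to0 .$$
If $f$ is odd, the corresponding estimate holds on $-I_i$. Hence
$$\limsup_{\lambda\to\infty}\mathbb E|T_{\lambda,\mathcal G_\lambda}-g|^2\le\epsilon(A+D_A)^2 .$$
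The constant $D_A$ does not depend on $\epsilon$, which completes the proof. ∎

### B.6 The threshold and its consequences

*Proof of Theorem 1.* For $R\le\sigma$, the function $a$ increases on $(0,R]$. If $C<2/a(R)$, the integrand of $\Lambda_C$ is therefore negative. Thus $C_*\ge2/a(R)=2/\kappa$. Theorem 4 with $g=m$ gives $C_{\rm crit}\le C_*$, and Theorem 2 gives the reverse inequality. ∎

*Proof of Corollary 5.* Suppose $h_\nu L(h_\nu)\ge C>\max\{C_*,2/\kappa\}$ with $h_\nu\to0$. Apply Theorem 4 with $g=m$ and $\lambda=C/h_\nu$. The resulting mesh $h\le h_\nu$ satisfies $\lambda\le L(h)$, and $G\to0$. This contradicts (2).

For a scalar GMM, every zero of $\widehat\varepsilon_R$ lies in $[\min_k\mu_k,\max_k\mu_k]$. On this interval, $\operatorname{Var}(X_0\mid Y_R=y)$ is bounded uniformly in $R\ge1$. For large $R$,
$$R\,\widehat\varepsilon_R'(y)=1-\operatorname{Var}(X_0\mid Y_R=y)/R^2>0$$
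there. The zero is then unique and simple, so (4) holds. ∎

*Proof of Corollary 6.* The map $m$ is strictly increasing, so $m(Y_R)$ has no atoms. Let $S$ be the monotone transport from its law to that of $X_0$. Freirich et al. (2021) show that the estimators $(1-\theta)m+\theta\,S\circ m$, for $0\le\theta\le1$, trace the optimal tradeoff. Each is a target. Both MSE and Wasserstein-2 distance are continuous under $L^2$ convergence, so Theorem 4 applies. ∎

### B.7 Fixed grids

*Proof of Theorem 3.* Each $p_r$ extends to an entire function on $\mathbb C^d$, with
$$|p_r(x+\mathrm iy)|\le p_r(x)\,e^{\|y\|^2/(2r^2)}. \tag{12}$$
This extension has a zero. Otherwise $p_r=e^Q$ with $Q$ entire, and (12) and the Borel–Carathéodory inequality make $Q$ a polynomial of degree at most two. Then $Y_r$ is Gaussian, and dividing characteristic functions shows that $X_0$ is Gaussian.

Write the updates as $\Psi_i(z)=z+\lambda h_ir_i\nabla p_{r_i}(z)/p_{r_i}(z)$. Let $\Omega$ be the set of starting points for which no update meets a zero denominator. It is obtained from $\mathbb C^d$ by successively removing zero sets of holomorphic functions that are positive on $\mathbb R^d$. Hence $\Omega$ is open and connected, and it contains $\mathbb R^d$.

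Suppose $G=0$. Then $T=m$ on $\mathbb R^d$, and hence on $\Omega$. Since $m\ne\mathrm{id}$, we have $\lambda\ne0$. With $\theta=R/(\lambda h_N)$, Tweedie's identity gives
$$(1-\theta)z=T(z)-\theta\,\Psi_N(z)\qquad(z\in\Omega). \tag{13}$$

*Case 1.* Here $\theta>1$. If $p_R(z)\ne0$ and $\Psi_N(z)$ is real, then $z\in\Omega$ and $T(z)$ is real. By (13), $z$ is real.

Put $c=\lambda h_NR\in(0,R^2)$, and define
$$\mathcal F(x,y)=\frac{|p_R(x+\mathrm iy)|}{p_R(x)}\,e^{-\|y\|^2/(2c)}.$$
By (12), $\mathcal F\le e^{-c'\|y\|^2}$ for some $c'>0$. On $\{p_R\ne0\}$, the Cauchy–Riemann equations give
$$\nabla_y\log\mathcal F=-\frac1c\operatorname{Im}\Psi_N(x+\mathrm iy).$$
For each $x$, the only critical point is therefore $y=0$.

Run the gradient ascent flow of $\log\mathcal F$ in $y$, with $x$ fixed. It stays in a compact superlevel set and converges to $y=0$, so $\mathcal F$ increases to one. On any loop in $\{p_R\ne0\}$, this convergence is uniform by Dini's theorem, and hence $y\to0$ uniformly. The loop is thus homotopic within $\{p_R\ne0\}$ to a loop in $\mathbb R^d$, and so is contractible.

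Now take a complex line through a zero of $p_R$ and a real point. On a small circle in this line around the zero, $p_R$ has nonzero winding number. This contradicts contractibility.

*Case 2.* Each $p_{r_i}$ has a nonreal zero and also vanishes at its conjugate. Each $\Psi_i$ therefore has at least two poles, and takes every sufficiently large value at two distinct points. It cannot be injective on a set with countable complement.

The complement of $\Omega$ is countable, because nonconstant meromorphic functions have countable fibers. If $\theta\ne1$, then (13) expresses $z$ as a function of $\Psi_N(z)$. Thus $\Psi_N$ is injective on $\Omega$, a contradiction.

If $\theta=1$, then $\Psi_1\circ\dots\circ\Psi_{N-1}$ is the identity on $\Psi_N(\Omega)$. Thus $\Psi_{N-1}$ is injective on this set, whose complement is countable by Picard's theorem. This is again a contradiction.

Finally, for a nontrivial scalar GMM, (P1) gives
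$$\lambda^{-N}T_{\lambda,\mathcal G}(y)\to(-1)^Nf(y)\prod_ih_ia(r_i)\qquad(|\lambda|\to\infty),$$
as in the two-component argument of Anonymous (2026). By Fatou's lemma, $G\to\infty$. Since $G$ is positive and continuous in $\lambda$, its infimum is positive. ∎
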